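# Truncated state estimation: Lower bounds and optimal performance under a turnpike property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much performance a state estimator must lose against full information estimation if it sees only $\delta$ future data points and the estimation problem has a turnpike property with rate $b$. We consider additive, unconstrained disturbances with a quadratic penalty, and take the worst case over a class of problems for each $\delta$. For Lipschitz dynamics of arbitrary dimension and every rate $b$, the optimal loss per step is of order $\min_k b(\delta-k)b(\delta-k+1)/k$. For linear dynamics with convex costs and constraints and log-convex $b$, it is of order $\min_k b(\delta-k)^2/k^2$. Smooth nonlinear problems with inactive constraints follow a third law: for $b(r)=(1+r)^{-\alpha}$, the optimal loss is of order $b(\delta)^3/\delta+b(\delta)^2/\delta^2$. For $\alpha<1$, least-squares estimation of the logistic equation attains the cubic term. All three orders are achieved by solving decoupled truncated problems.

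## I. Introduction

Full information estimation (FIE) fits a state trajectory to an entire batch of measurements. For long batches, it is attractive to solve many short problems instead and to assemble their solutions. Each estimate then depends on a limited amount of data, and the assembled trajectory generally has a larger cost than the FIE solution.

Schiller, Grüne, and Müller [1] bounded this loss using a turnpike property. Suppose that, at distance $r$ from the ends of its window, the solution of a truncated problem is within $O(b(r))$ of the FIE solution. Their *approximate estimator* keeps the midpoint of each window of length $N=2\delta$. For additive disturbances and Lipschitz dynamics and costs, it loses $O(b(\delta))$ per step [1, Th. 2]. The subsequent work [2] gives upper bounds for delayed moving horizon estimation. These results leave open what the best estimator can achieve under the same turnpike property.

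Related upper bounds, based on decaying sensitivity, are available for overlapping decomposition [3] and predictive control [4]. In online optimization with a prediction window of length $w$, averaging or randomizing over fixed-horizon plans gives competitive ratios $1+O(1/w)$ [5], [6]. Lower bounds that are exponentially small in $w$ are known for strongly convex problems [7], [8], and regret-optimal estimators for a given linear system are designed in [9] using a different criterion. We are not aware of matching bounds in terms of a general turnpike rate.

We establish such bounds for three classes of problems with a quadratic disturbance penalty. Section III constructs the estimators. Sections IV and V contain the main results, namely lower bounds that apply to every estimator with delay $\delta$, regardless of its memory and computational effort. The extremal systems depend on $\delta$. Table I summarizes the case of polynomial rates. Smooth nonlinear problems are as easy as linear ones if $\alpha\ge1$, and strictly harder if $\alpha<1$.

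**Table I.** Worst-case loss per step for $b(r)=(1+r)^{-\alpha}$. The guarantee in [1] is $O(\delta^{-\alpha})$.

| Problem class | Estimator | Exact order |
|---|---|---|
| Any of the three below | approximate estimator of [1] | $\delta^{-2\alpha}$ |
| Lipschitz dynamics | best possible | $\delta^{-2\alpha-1}$ |
| Smooth, inactive constraints | best possible | $\delta^{-\min\{3\alpha+1,\,2\alpha+2\}}$ |
| Linear dynamics, convex | best possible | $\delta^{-2\alpha-2}$ |

*Notation:* Intervals of times and indices consist of integers. The Euclidean norm is $|\cdot|$, and $x_{\tau:\tau'}$ denotes a finite sequence. We write $A\asymp B$ if $A/B$ is bounded above and below by positive constants independent of $\delta$. A *rate* is a positive, non-increasing sequence $b$ that tends to zero. It is *log-convex* if $b(r)/b(r+1)$ is non-increasing.

## II. Problem Setup

### A. System description

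Consider the system
$$x_{t+1}=f(x_t,u_t)+w_t,\qquad y_t=h(x_t,u_t)+v_t, \tag{1}$$
with $x_t\in\mathcal X\subseteq\mathbb R^n$, $w_t\in\mathbb R^n$, $v_t\in\mathcal V$, and data $d_t=(u_t,y_t)\in\mathcal U\times\mathcal Y$. A state sequence is *admissible* if, at each time,
$$x_t\in\mathcal X_t:=\{x\in\mathcal X: y_t-h(x,u_t)\in\mathcal V\}.$$
The possible data are all sequences in $\mathcal U\times\mathcal Y$ for which these sets are nonempty. Throughout, we fix constants $L\ge2$ and $M\ge24$.

**Assumption 1 (Lipschitz dynamics).** For each $u\in\mathcal U$, the map $f(\cdot,u)$ is $L$-Lipschitz on $\mathcal X$.

### B. Optimal state estimation

Let $\varphi$ and $g$ be continuous and nonnegative. For a window $I=[\tau,\tau']\subseteq[0,T]$, define
$$c_t(x,x')=|x'-f(x,u_t)|^2+\varphi(x;d_t),\qquad C_I(x)=\sum_{t=\tau}^{\tau'-1}c_t(x_t,x_{t+1}).$$
The problem $P_I$ is to minimize $C_I(x)+g(x_{\tau'};d_{\tau'})$ over admissible sequences. Least squares corresponds to $\varphi=|y-h|_R^2$ and $g=|y-h|_G^2$. A positive definite weight on $w$ can be absorbed by a change of coordinates.

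As in [1], we assume that minimizers exist and fix a solution mapping that assigns one minimizer $x^I$ to the data $d_{\tau:\tau'}$. For $I=[0,T]$, we denote the cost by $J_T$, the minimizer by $x^*$, and the minimum by $V_T$. We call $\tau$ a *cut end* if $\tau>0$, and $\tau'$ a cut end if $\tau'<T$.

**Assumption 2 (Turnpike with rate $b$).** For all $T$, all possible data, all windows $I=[\tau,\tau']$, and all $t\in I$,
$$|x^I_t-x^*_t|\le \mathbf 1_{\{\tau>0\}}\,b(t-\tau)+\mathbf 1_{\{\tau'<T\}}\,b(\tau'-t).$$

This is the state part of [1, Ass. 2] with $b(r)=\beta(C,r)$. We also consider two kinds of additional structure.

**Assumption 3 (Convex problem).** The maps $f(\cdot,u)$ are affine with linear part of norm at most $L$. The sets $\mathcal X_t$ and the functions $\varphi(\cdot;d)$ are convex.

**Assumption 4 (Smooth problem).** The sets $\mathcal X_t$ are convex and contain all $x^I_t$ in their interior. The functions $c_t$ are $C^4$ on $\mathcal X_t\times\mathcal X_{t+1}$, and their second and fourth derivatives have operator norm at most $M$.

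### C. Optimal performance with a given delay

An *estimator with delay $\delta\ge1$* assigns to each $T$ and each data sequence an admissible $\hat x_{0:T}$ such that $\hat x_t$ depends only on $T$ and $d_{0:\min\{t+\delta,T\}}$. It may be designed for the particular system. Its *averaged loss* is
$$\limsup_{T\to\infty}\frac1T\sup_{d_{0:T}}\big(J_T(\hat x)-V_T\big).$$

For each problem, take the infimum of the averaged loss over all estimators with delay $\delta$. Let $\mathcal R_{\rm lip}(\delta)$ be the supremum of this quantity over all problems, of any dimension, that satisfy Assumptions 1 and 2. Define $\mathcal R_{\rm cvx}(\delta)$ and $\mathcal R_{\rm sm}(\delta)$ by additionally imposing Assumption 3 and Assumption 4, respectively. We will compare these quantities with
$$\Psi(\delta)=\min_{k\in[1,\delta]}\frac{b(\delta-k)\,b(\delta-k+1)}{k},\qquad \Phi(\delta)=\min_{k\in[1,\delta]}\frac{b(\delta-k)^2}{k^2}.$$

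## III. Joining Truncated Solutions

We keep a block of each truncated solution and pass from one solution to the next inside their overlap. Keeping blocks and averaging overlapping plans are familiar devices, cf. [3], [5]. The point of this section is that the entire loss can be charged to the junctions.

### A. Reduction to the junctions

Choose integers $k\ge\ell\ge1$ and $r\ge0$, which we call the period, the junction length, and the margin. Put $t_i=ik-1$. The *junctions* are the intervals $Z_i=[t_i,t_i+\ell]$, $i\ge1$, that lie in $[0,T]$. Their number $i_{\max}$ is at most $T/k$.

For $i\in[0,i_{\max}]$, let $x^i$ be the solution on the window
$$[t_i-r,\ t_{i+1}+\ell+r]\cap[0,T].$$
Its *core* is $K_i=[t_i+\ell,t_{i+1}]$, except that the first core starts at $0$ and the last one ends at $T$.

A *bridge* from $z$ to $z'$ on $Z_i$ is an admissible sequence on $Z_i$ that starts at $z_{t_i}$ and ends at $z'_{t_i+\ell}$. We set $\hat x=x^i$ on $K_i$. On $Z_i$, we let $\hat x$ be a bridge from $x^{i-1}$ to $x^i$ computed from these two sequences. Then $\hat x_t$ involves $x^i$ only if $t_i<t<t_{i+1}+\ell$, so it uses only data within distance $k+\ell+r-1$ of $t$.

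**Lemma 1.** For each junction, let $p^i$ be any bridge from $x^*$ to $x^{i-1}$, and let $q^i$ be any bridge from $x^i$ to $x^*$. Then $J_T(\hat x)-V_T\le\sum_i\Delta_i$, where
$$\Delta_i=C_{Z_i}(\hat x)+C_{Z_i}(p^i)+C_{Z_i}(q^i)-C_{Z_i}(x^{i-1})-C_{Z_i}(x^i)-C_{Z_i}(x^*).$$

*Proof.* Modify $x^i$ by following $q^i$ on $Z_i$, $x^*$ on $K_i$, and $p^{i+1}$ on $Z_{i+1}$. The result is admissible, so optimality of $x^i$ gives
$$C_{K_i}(x^i)-C_{K_i}(x^*)\le \big[C_{Z_i}(q^i)-C_{Z_i}(x^i)\big]+\big[C_{Z_{i+1}}(p^{i+1})-C_{Z_{i+1}}(x^i)\big].$$
For $i=0$, the first bracket is absent because the initial state is free. For $i=i_{\max}$, the second is absent and the left side includes the difference of the terminal costs. Sum over $i$ and add $\sum_i\big(C_{Z_i}(\hat x)-C_{Z_i}(x^*)\big)$ to both sides. ∎

### B. The cost of crossing two solutions

On an interval $S=[\sigma,\sigma+m]$, define the *fade* from $z$ to $z'$ by
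$$\tfrac12(z_t+z'_t)+\tfrac12\psi_t(z_t-z'_t),\qquad \psi_t=\cos\big(\pi(t-\sigma)/m\big).$$
Denote its cost on $S$ by $\Gamma(z,z')$, so that $\Gamma(z,z)=C_S(z)$. Fades between admissible sequences are admissible if the sets $\mathcal X_t$ are convex.

The next lemma exchanges two minimizers, in the spirit of Aubry–Mather theory [10]. Its smooth part uses a discrete version of the IMS localization formula [11].

**Lemma 2.** Let $z,z'$ be solutions on windows containing $S$, with $|z_t-z'_t|\le2\varepsilon$ on $S$. Then
$$\Gamma(z,z')+\Gamma(z',z)\le\Gamma(z,z)+\Gamma(z',z')+\eta, \tag{2}$$
where $\eta=C\varepsilon^2/m$ under Assumption 3, and $\eta=C(\varepsilon^2/m+m\varepsilon^4)$ under Assumption 4. The constant $C$ depends only on $L$ and $M$.

*Proof.* Write $z=\bar z+e$ and $z'=\bar z-e$. The two fades are $\bar z\pm\psi e$.

Suppose that Assumption 3 holds. By convexity and $|\psi_t|\le1$, passing from the pair $\bar z\pm e$ to the pair $\bar z\pm\psi e$ does not increase the sum of the $\varphi$-terms. Let $A_t$ be the linear part of $f(\cdot,u_t)$, and put $(De)_t=e_{t+1}-A_te_t$. The remaining terms increase by $2\sum_t\big(|D(\psi e)_t|^2-|(De)_t|^2\big)$. With $\omega=\pi/(2m)$ and $\theta_t=(2(t-\sigma)+1)\omega$, we have
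$$D(\psi e)_t=\cos\theta_t\,\cos\omega\,(De)_t-\sin\theta_t\,\sin\omega\,(e_{t+1}+A_te_t).$$
The Cauchy–Schwarz inequality gives $|D(\psi e)_t|^2\le|(De)_t|^2+\omega^2(1+L)^2\varepsilon^2$. Summing over the $m$ steps proves (2).

Now suppose that Assumption 4 holds. Let $H^{11}_t,H^{12}_t,H^{22}_t$ be the blocks of the Hessian of $c_t$ at $(\bar z_t,\bar z_{t+1})$. In the Taylor expansions about $\bar z$, the odd terms cancel within each pair. Up to $O(Mm\varepsilon^4)$, the increase in cost is therefore
$$\sum_t\Big[(\psi_t^2-1)e_t^\top H^{11}_te_t+(\psi_{t+1}^2-1)e_{t+1}^\top H^{22}_te_{t+1}+2(\psi_t\psi_{t+1}-1)e_t^\top H^{12}_te_{t+1}\Big].$$
We have $2(\psi_t\psi_{t+1}-1)=(\psi_t^2-1)+(\psi_{t+1}^2-1)-(\psi_{t+1}-\psi_t)^2$, and $\psi^2=1$ at both ends of $S$. Hence this sum equals
$$\sum_{t=\sigma+1}^{\sigma+m-1}(\psi_t^2-1)\,e_t^\top\zeta_t-\sum_{t=\sigma}^{\sigma+m-1}(\psi_{t+1}-\psi_t)^2\,e_t^\top H^{12}_te_{t+1}, \tag{3}$$
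where
$$\zeta_t=(H^{12}_{t-1})^\top e_{t-1}+(H^{22}_{t-1}+H^{11}_t)e_t+H^{12}_te_{t+1}.$$

The constraints are inactive, so the gradient of $c_{t-1}+c_t$ with respect to $x_t$ vanishes at both $\bar z+e$ and $\bar z-e$. Subtracting these two equations cancels the even terms of their expansions and gives $|\zeta_t|=O(M\varepsilon^3)$. Thus the first sum in (3) is $O(Mm\varepsilon^4)$. The second is $O(M\varepsilon^2/m)$, since $|\psi_{t+1}-\psi_t|\le\pi/m$. ∎

### C. Performance guarantees

**Theorem 1 (Upper bounds).** Let Assumptions 1 and 2 hold, let $k\in[1,\delta]$, and put $B=b(\delta-k)$. In each of the following cases, an estimator of the above form with delay $\delta$ satisfies the stated bound for all $T$ and all possible data.

(a) Without further assumptions, $J_T(\hat x)-V_T\le 24L\,T\,b(\delta-k)b(\delta-k+1)/k$.

(b) Under Assumption 3, $J_T(\hat x)-V_T\le C\,T\,B^2/k^2$.

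(c) Under Assumption 4, $J_T(\hat x)-V_T\le C\,T\,(B^2/k^2+B^3/k)$.

Here $C$ depends only on $L$ and $M$.

*Proof.* We use the margin $r=\delta-k$. Fix a junction $Z_i$ and abbreviate $z=x^{i-1}$ and $z'=x^i$.

For (a), take period $k$ and $\ell=1$, so that all bridges are determined by their endpoints. Put $t=t_i$ and
$$\pi_z=f(z_t,u_t)-f(x^*_t,u_t),\qquad \chi_z=z_{t+1}-x^*_{t+1},$$
and similarly for $z'$. All terms of $\Delta_i$ that depend on only one of the times $t,t+1$ cancel, which leaves
$$\Delta_i=2\big(\pi_z^\top\chi_z+\pi_{z'}^\top\chi_{z'}-\pi_z^\top\chi_{z'}\big).$$
Assumptions 1 and 2 bound $|\pi_z|/L$ and $|\chi_{z'}|$ by $2b(r+1)$. They bound $|\pi_{z'}|/L$ and $|\chi_z|$ by $2b(r)$. Hence $\Delta_i\le24L\,b(r)b(r+1)$, and Lemma 1 gives (a).

Part (a) implies (b) and (c) if $k<5$, and it implies (c) if $B>1$. In the remaining cases, let $m_0=\lfloor(k+1)/6\rfloor\ge k/12$. Use period $3m_0$ and $\ell=3m$, where $1\le m\le m_0$. The delay is at most $6m_0+r-1\le\delta$.

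Divide $Z_i$ into three parts of length $m$, with fade costs $\Gamma_1,\Gamma_2,\Gamma_3$. Each bridge fades in one part and follows the respective solutions elsewhere:

- $q^i$ fades from $z'$ to $x^*$ in the first part;
- $\hat x$ fades from $z$ to $z'$ in the second part;
- $p^i$ fades from $x^*$ to $z$ in the third part.

Then
$$\begin{aligned}\Delta_i={}&\Gamma_1(z',x^*)-\Gamma_1(z',z')+\Gamma_3(x^*,z)-\Gamma_3(z,z)\\&+\Gamma_2(z,z')+\Gamma_2(x^*,x^*)-\Gamma_2(z,z)-\Gamma_2(z',z').\end{aligned}$$
Applying (2) with $\varepsilon=2B$ in each part yields
$$\Delta_i\le3\eta+C_{Z_i}(x^*)-\big[\Gamma_1(x^*,z')+\Gamma_2(z',z)+\Gamma_3(z,x^*)\big].$$
The bracket is the cost of a bridge from $x^*$ to itself, so it is at least $C_{Z_i}(x^*)$ by optimality. Thus $\Delta_i\le3\eta$, and the total loss is at most $T\eta/m_0$. The choice $m=m_0$ gives (b), and $m=\min\{m_0,\lceil1/B\rceil\}$ gives (c). ∎

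**Remark 1 (Period one).** The proof of (a) remains valid if the windows are enlarged. For $k=1$, it therefore covers the approximate estimator of [1] with $N=2\delta$, and bounds its averaged loss by $24L\,b(\delta-1)b(\delta)$.

## IV. Lower Bounds

The lower bounds for general estimators are proved by averaging over random data, so they also apply to randomized estimators.

### A. Lipschitz problems with an arbitrary rate

**Theorem 2 (Lipschitz problems).** For every rate $b$ and every $\delta\ge1$,
$$\tfrac14L\,\Psi(\delta)\le\mathcal R_{\rm lip}(\delta)\le24L\,\Psi(\delta).$$
The lower bound holds for a linear system of dimension $\delta+2$ with box constraints and a nonconvex quadratic cost.

*Proof.* The upper bound is Theorem 1(a). For the lower bound, we build a delay line whose cells have sizes fitted to $b$. Write $\Psi=\Psi(\delta)$ and set
$$\kappa_i=\sqrt\Psi\quad(0\le i<\delta),\qquad \kappa_{\delta+1}=\min\{\sqrt\Psi,b(\delta)\},\qquad\kappa_\delta=\Psi/\kappa_{\delta+1}.$$
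Then $\kappa_i\kappa_{i+1}\ge\Psi$ for all $i\le\delta$. Also $\kappa_\delta\le b(\delta-1)$, because $\Psi\le b(\delta-1)b(\delta)$. For $r=\delta-k$ with $k\in[1,\delta]$, it follows that
$$\sum_{i>r}\kappa_i^2\le k\Psi+b(\delta-1)^2\le2b(r)^2.$$
The bound $2b(r)^2$ also holds for $r\ge\delta$. Hence $a_i=\kappa_i/\sqrt8$ satisfies
$$4a_ia_{i+1}\ge\Psi/2,\qquad 4\sum_{i>r}a_i^2\le b(r)^2\quad(r\ge0). \tag{4}$$

Let $x=(x^{(0)},\dots,x^{(\delta+1)})$ range over $\mathcal X=\prod_i[-a_i,a_i]$, and define
$$f(x)=L\,(x^{(1)},\dots,x^{(\delta+1)},0),\quad h(x)=x^{(0)},\quad\mathcal V=\{0\},\quad\mathcal Y=\{\pm a_0\},$$
$$\varphi(x)=(L^2+3)\sum_i\big(a_i^2-(x^{(i)})^2\big),\qquad g(x)=\varphi(x)+\sum_{i\ge1}(x^{(i)}-a_i)^2.$$
The cost is strictly concave in each scalar variable separately. Thus all minimizers have the form $x^{(i)}_t=a_is_{t,i}$ with signs $s_{t,i}$. For such sequences, the cost on $[\tau,\tau']$ equals a constant plus
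$$\sum_{t=\tau}^{\tau'-1}\sum_{i=0}^{\delta}4La_ia_{i+1}\mathbf 1_{\{s_{t+1,i}\ne s_{t,i+1}\}}+\sum_{i\ge1}4a_i^2\,\mathbf 1_{\{s_{\tau',i}=-1\}}. \tag{5}$$

Exactly one admissible choice makes (5) vanish: $s_{t,i}=\operatorname{sign}y_{t+i}$ if $t+i\le\tau'$, and $s_{t,i}=1$ otherwise. Hence $x^I_t$ and $x^*_t$ can differ only in coordinates $i>\tau'-t$, and they coincide if $\tau'=T$. By (4), Assumption 2 holds.

Now draw the $y_t$ independently and uniformly, and consider any estimator with delay $\delta$. Round each $\hat x^{(i)}_t$ independently to $\pm a_i$, preserving its mean given the data. By separate concavity, this does not increase the expected cost.

For $t\in[0,T-\delta-1]$, the rounded sign $s_{t,\delta+1}$ is independent of $y_{t+\delta+1}$. With probability $1/2$, it differs from $s_{t+\delta+1,0}=\operatorname{sign}y_{t+\delta+1}$. In that event the chain
$$s_{t,\delta+1},\ s_{t+1,\delta},\ \dots,\ s_{t+\delta+1,0}$$
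contains a sign change, which contributes at least $L\Psi/2$ to (5). Different chains are disjoint, so the expected loss is at least $(T-\delta)L\Psi/4$. ∎

### B. Convex problems and the approximate estimator

In the convex class, the integrator from the motivating example of [1] is extremal once its weights are tuned. The use of random data and of the entries of the inverse Hessian in Step 3 below follows [7]. The additional work is to match a general rate and to obtain the factor $k^{-2}$.

**Theorem 3 (Convex problems).** Let $b$ be log-convex. There is $c>0$, depending only on $b(0)/b(1)$, such that the following hold for every $\delta\ge1$.

(a) $\mathcal R_{\rm cvx}(\delta)\ge c\,\Phi(\delta)$. Consequently, $\mathcal R_{\rm cvx}(\delta)\asymp\Phi(\delta)$.

(b) On some problem satisfying Assumptions 1–3, the approximate estimator of [1] with $N=2\delta$ has averaged loss at least $c\,b(\delta)^2$.

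Both examples are scalar least-squares problems, with $G=R$ in (a) and $G=1+R$ in (b). For large $\delta$, they also satisfy Assumption 4.

*Proof.* *Step 1: an exponential below $b$.* Let $\lambda_r=\ln(b(r)/b(r+1))$, $\lambda_{-1}=\infty$, and $\Lambda=\max\{2,\lambda_0\}$. Let $k$ be the smallest element of $[1,\delta]$ with $\lambda_{\delta-k-1}\ge1/k$, and put $\lambda=\max\{\lambda_{\delta-k},1/k\}$. If $k>1$, minimality gives $\lambda_{\delta-k}<1/(k-1)$. In all cases, therefore,
$$1/k\le\lambda\le\Lambda/k,\qquad\lambda_{\delta-k}\le\lambda\le\lambda_{\delta-k-1}.$$
Set $\rho=e^{-\lambda}$ and define $K$ by $4K\rho^{\delta-k}=b(\delta-k)$. Since $\lambda_r$ is non-increasing,
$$4K\rho^r\le b(r)\quad(r\ge0),\qquad4K\rho^{\delta+1}\ge e^{-2\Lambda}b(\delta-k). \tag{6}$$

*Step 2: the system.* Take $f(x)=h(x)=x$, $\mathcal Y=[-K,K]$, $\mathcal X=[-2K,2K]$, and $\mathcal V=\mathbb R$. Use the least-squares weights
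$$R=\rho+\rho^{-1}-2\ge k^{-2},\qquad G\in\{R,1+R\}.$$
The unconstrained optimality condition is $Hx=\operatorname{diag}(R,\dots,R,G)\,y$, where $H$ is the Laplacian of a path plus this diagonal matrix. The matrix $H$ is strictly diagonally dominant with nonpositive off-diagonal entries. It therefore obeys the maximum principle, and $H^{-1}\ge0$ entrywise. In particular, all solutions lie in $[-K,K]$.

The difference $x^I-x^*$ satisfies the homogeneous equations except at the cut ends, where its modulus is at most $2K$. By the maximum principle, its modulus is bounded by $2K$ times

- $\rho^{t-\tau}+\rho^{\tau'-t}$ if both ends are cut;
- $\rho^{\tau'-t}+\rho^{\tau'+1+t}$ if only $\tau'$ is cut;
- $\rho^{t-\tau}+\rho^{2T+1-\tau-t}$ if only $\tau$ is cut.

Together with (6), this gives Assumption 2. As $\delta\to\infty$, $k$ and $R$ need not approach $\infty$ and $0$ for a general rate, so we treat Assumption 4 separately in Step 5.

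*Step 3: proof of (a).* Let $G=R$. The loss equals $e^\top He$ with $e=\hat x-x^*$. Split the time axis into blocks of $k$ points and put $y_t=K\sigma_i$ on block $i$, with independent uniform signs $\sigma_i$. With $e^i=\mathbb E[\sigma_ie]$, Bessel's inequality gives
$$\mathbb E[e^\top He]\ge\sum_i(e^i)^\top He^i.$$

For fixed $j$, applying $H$ to the vector $\big(\tfrac{1-\rho}{1+\rho}\rho^{|t-j|}\big)_t$ gives a vector that is entrywise at most $R$ times the $j$th unit vector. Hence $R(H^{-1})_{tj}\ge\frac{1-\rho}{1+\rho}\rho^{|t-j|}$. Consider a complete block $i$ that starts at time $t+\delta+1$ with $t\ge0$. Since $\hat x_t$ is independent of $\sigma_i$,
$$|e^i_t|\ge K\rho^{\delta+1}\frac{1-\rho^k}{1+\rho}\ge\tfrac14K\rho^{\delta+1}.$$

Every vector $z$ satisfies $z^\top Hz\ge z_t^2/(4k)$. Indeed, if $|z_j|\ge|z_t|/2$ throughout $[t,t+k]$, this follows from $R\ge k^{-2}$. Otherwise, the squared increments on that interval sum to at least $z_t^2/(4k)$.

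There are $T/k-O(1)$ such blocks, so the averaged loss is at least $K^2\rho^{2\delta+2}/(64k^2)$. Now (6) and Theorem 1(b) give (a).

*Step 4: proof of (b).* Let $G=1+R$, $y_t=K(-1)^t$, and $\vartheta=R/(4+R)$. On a window of length $2\delta$, the vector $H(x^I-\vartheta y)$ vanishes except at the two ends. There it equals $2\vartheta y_{\tau'}$ and $(1+\vartheta)y_{\tau'}$, respectively.

Applying $H$ to $(\rho^{\tau'-t+1})_t$ gives at most the last unit vector. Hence the midpoint value of $x^I-\vartheta y$ has the sign of $y_{\tau'}$ and modulus at least $K\rho^{\delta+1}$. For the approximate estimator, $\hat x_t-\vartheta y_t$ thus alternates in sign on $[\delta,T-\delta]$ with at least this modulus.

On the other hand, the maximum principle gives $|x^*_t-\vartheta y_t|\le2K(\rho^t+\rho^{T-t})$. Therefore
$$e^\top He\ge\sum_t(e_{t+1}-e_t)^2\ge4K^2\rho^{2\delta+2}\,T-O(1),$$
and (6) gives (b).

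*Step 5: smoothness.* The constraints are inactive, the fourth derivatives of $c_t$ vanish, and its Hessian has norm at most $4+2R$. If $b(r)/b(r+1)\to1$, as for polynomial rates, then $k\to\infty$ and $R\to0$, so any $M\ge24$ works for large $\delta$. For other rates, the last sentence of the theorem needs the qualification $M\ge4+2e^{\Lambda}$, which suffices because $R\le e^\Lambda$. Only the first case is used below. ∎

**Remark 2 (Exponential rates).** Let $b(r)=K\rho^r$ with $\rho\in[1/2,1)$, and let $\delta\ge1/(1-\rho)$. With constants independent of $K$ and $\rho$, the worst-case loss of the approximate estimator is of order $b(\delta)^2$, whereas
$$\mathcal R_{\rm lip}(\delta)\asymp(1-\rho)\,b(\delta)^2,\qquad\mathcal R_{\rm cvx}(\delta)\asymp(1-\rho)^2\,b(\delta)^2.$$
No estimator improves the worst-case exponent, but the gain in the prefactor is large when the turnpike is slow.

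## V. A Smooth Nonlinear Example

We now show that the cubic term in Theorem 1(c) is necessary. Throughout this section, $b(r)=(1+r)^{-\alpha}$ with $\alpha>0$.

### A. Logistic growth with resets

Set
$$s=\tfrac1{288},\qquad D=24\delta/s^2,\qquad a=1/\lceil(100D)^\alpha\rceil.$$
Choose $\mu=1/4$ or, provided $\alpha<1$, $\mu=a$. Put
$$R=\mu/D,\qquad\gamma=(1+\mu/2)^{-1},\qquad F(\xi)=\xi+\mu\xi(1-\xi).$$
We take $\delta$ so large that $\mu\le1/4$ and $\mu\delta\ge4$, which implies $R\le\mu^2$. Consider
$$x_{t+1}=(1-u_t)\,aF(x_t/a)+u_t\,aF(s)+w_t,\qquad y_t=x_t+v_t, \tag{7}$$
with $\mathcal U=\{0,1\}$, $\mathcal Y=\{0\}$, $\mathcal X=[-a,2a]$, $\mathcal V=\mathbb R$, and $\varphi=g=R(y-x)^2$.

For $\mu=a$, this is the logistic equation $x^+=x+x(a-x)+w$, restarted whenever $u=1$. After a restart, an estimate can drift towards $a$ and pay a small fitting error at each step. Alternatively, it can pay once to move against the drift to $0$. The better choice depends on the time of the next restart, as in the rent-or-buy problem of competitive analysis [12].

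The restarts split a window into *episodes*, each ending at a time with $u_t=1$ or at the end of the window. The cost decouples over the episodes. The first episode has a free initial state, so its unique minimizer is zero. In the variable $\xi=x/a$, any other episode with $N$ points costs $a^2E_N(\xi)$, where
$$E_N(\xi)=\sum_{j=1}^N\big[(\xi_j-F(\xi_{j-1}))^2+R\xi_j^2\big],\qquad\xi_0:=s.$$
We define the solution mapping by fixing one minimizer of $E_N$ for each $N$.

On $[-1,2]$, the map $F$ is increasing, has slope at most $7/4$, and fixes $0$ and $1$. It therefore commutes with the projection onto $[0,1]$. Projecting a sequence does not increase its disturbance terms, and it strictly decreases $\xi_j^2$ whenever it changes $\xi_j$. Thus all minimizers lie in $[0,1]^N$ and the constraints are inactive. On $[0,s]$, we have $\gamma^{-1}\le F'\le1+\mu$.

**Lemma 3.** Let $\xi\in[0,1]^N$, and let $\nu$ be the number of indices with $\xi_j>s$.

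(i) If $N-\nu\ge2/\mu$, then $E_N(\xi)\ge\mu s^2/4$.

(ii) If $N\ge100D$, then $E_N(\xi)\ge\min E_N+\nu Rs^2/2$.

*Proof.* Let $U_N$ be the minimum of $E_N$ over $[0,s]^N$, with $U_0=0$. We first show that
$$E_N(\xi)\ge U_{N-\nu}+\nu Rs^2. \tag{8}$$
Delete all entries larger than $s$. Each deletion saves a fitting cost of at least $Rs^2$. Suppose a deleted run lies between retained entries $\xi_i$ and $\xi_j$, where $i=0$ is allowed. If $\xi_j\ge F(\xi_i)$, the new disturbance has modulus at most $\xi_{i+1}-F(\xi_i)$. Otherwise, its modulus is at most $F(\xi_{j-1})-\xi_j$, by monotonicity of $F$. In both cases it is dominated by a removed disturbance. Deleting a final run creates no new term. This proves (8).

The sequence $s(1-\mu)^j$ shows that
$$U_N\le\frac{(4\mu^2+R)s^2}{2\mu-\mu^2}\le5\mu s^2.$$
Now let $z$ attain $U_N$, with $z_0=s$, and put $p_j=F(z_j)-z_{j+1}$. Iterating $z_j\le\gamma(z_{j+1}+|p_j|)$ and using $\sum_{j\ge1}\gamma^{2j}\le1/\mu$ gives
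$$s\le\gamma^Ns+\sqrt{U_N/\mu}.$$
For $N\ge2/\mu$ we have $\gamma^N\le1/2$, so $U_N\ge\mu s^2/4$. With (8), this proves (i).

For (ii), note that $z_N\le z_0$ implies
$$\frac\mu2\sum_{j=0}^{N-1}z_j\le\sum_{j=0}^{N-1}\big(F(z_j)-z_j\big)\le\sum_{j=0}^{N-1}p_j\le\sqrt{NU_N}.$$
Repeating an entry $z_j$ lengthens the sequence by one at a cost of at most $2\mu^2z_j^2$. Repeating the smallest of $z_0,\dots,z_{N-1}$ gives
$$U_{N+1}-U_N\le8U_N/N\le Rs^2/2\qquad(N\ge80D).$$
Let $N\ge100D$. If $\nu\le20D$, it follows that $U_{N-\nu}\ge U_N-\nu Rs^2/2$. The same holds if $\nu>20D$, because the right side is then negative. Combining this with (8) and $U_N\ge\min E_N$ proves (ii). ∎

**Lemma 4.** Let $\xi$ and $\xi'$ minimize $E_N$ and $E_{N'}$, where $100D\le N\le N'$. Then, for $j\in[1,N]$,
$$0\le\xi_j\le\gamma^{j-1}/R,\qquad|\xi_j-\xi'_j|\le8\gamma^{N-1}/(\mu R).$$

*Proof.* By Lemma 3(ii), both sequences lie in $[0,s]$. Put $p_j=F(\xi_j)-\xi_{j+1}$ for $j<N$, and $p_N=0$. Stationarity reads
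$$p_{j-1}=F'(\xi_j)\,p_j+R\xi_j,\qquad j\in[1,N]. \tag{9}$$
Hence $0\le p_j\le\gamma^jp_0$ and $R\xi_j\le p_{j-1}$. Since $p_0\le1$, the first claim follows.

We need a better bound on $p_0$. With the integer $m=1/\mu$,
$$\sum_{j<m}p_j=\xi_0-\xi_m+\mu\sum_{j<m}\xi_j(1-\xi_j)\le2s,$$
so $p_j\le2\mu s$ for some $j<m$. For this $j$, (9) gives
$$p_0\le(1+\mu)^j(p_j+jRs)\le9\mu s.$$
The same bounds hold for the sequence $p'$ associated with $\xi'$.

Let $e=\xi-\xi'$, $q=p-p'$, and $A_j=\frac12(F'(\xi_j)+F'(\xi_j'))$. Since $F$ is quadratic,
$$e_{j+1}=A_je_j-q_j,\qquad q_{j-1}=A_jq_j+\big(R-\mu(p_j+p_j')\big)e_j,$$
for $j\in[0,N-1]$ and $j\in[1,N-1]$, respectively. Consequently,
$$q_{j-1}e_j-q_je_{j+1}=q_j^2+\big(R-\mu(p_j+p'_j)\big)e_j^2.$$

Let $\|\cdot\|$ be the Euclidean norm over the indices $[0,N-1]$, and put $\epsilon=\gamma^{N-1}/R$. Both $|e_N|$ and $|q_{N-1}|$ are at most $\epsilon$. Summing the last identity and using $e_1=-q_0$ gives
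$$\|q\|^2\le18s\mu^2\|e\|^2+\epsilon^2,\qquad\text{so}\qquad\|q\|\le\tfrac\mu4\|e\|+\epsilon.$$
Moreover, $(1+\mu/2)|e_j|\le|e_{j+1}|+|q_j|$ yields $\frac\mu2\|e\|\le\epsilon+\|q\|$. Thus $\|e\|\le8\epsilon/\mu$. Together with $|e_N|\le\epsilon$, this proves the second claim. ∎

### B. The lower bound

**Theorem 4 (Logistic example).** There is an absolute constant $c>0$ with the following property. Let $\mu=1/4$ and $\alpha>0$, or let $\mu=a$ and $0<\alpha<1$. For all sufficiently large $\delta$, problem (7) satisfies Assumptions 1 and 2 with $b(r)=(1+r)^{-\alpha}$, and every estimator with delay $\delta$ has averaged loss at least
$$c\,a^2\mu/\delta.$$
For $\mu=a$, the problem also satisfies Assumption 4.

*Proof.* Assumption 1 and the inactivity of the constraints were shown above. For $\mu=a$ and $u_t=0$,
$$c_t(x,x')=\big(x'-(1+a)x+x^2\big)^2+Rx^2.$$
Its fourth derivative has norm $24$, and the norm of its Hessian on $\mathcal X^2$ tends to $4$ as $\delta\to\infty$. For $u_t=1$, $c_t$ is quadratic with Hessian of norm $2$. This gives Assumption 4.

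*Turnpike property.* Let $r$ be the distance from $t\in I$ to the nearest cut end. If there is no cut end, there is nothing to prove. If $r<100D$, then $|x^I_t-x^*_t|\le a\le b(r)$. So let $r\ge100D$.

Suppose $t$ belongs to the first episode of $I$, so that $x^I_t=0$. In the full problem, either $t$ also belongs to the first episode, or it is the $j$th point of a later episode with $j\ge r+1$. By Lemma 4, $|x^*_t|\le\gamma^r/R$.

Otherwise, the episodes containing $t$ in the two problems start at the same time. If their lengths agree, so do the solutions. If not, the shorter episode reaches the right cut end and has at least $r+1$ points, so Lemma 4 applies again. In all cases,
$$|x^I_t-x^*_t|\le8D\mu^{-2}\gamma^r\le r^3e^{-\mu r/3}.$$
Here $\mu r=r/4$ if $\mu=1/4$, and $\mu r\ge r^{1-\alpha}/2$ if $\mu=a$. For large $\delta$, the right side is therefore at most $b(r)$ for all $r\ge100D$.

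*Loss.* We may project the estimates onto $[0,a]$, since this preserves the delay and does not increase the cost. Set $u_0=1$. Then generate $\lfloor T/(100D)\rfloor$ episodes whose lengths are independently $2\delta+1$ or $100D$, each with probability $1/2$. Fill the remaining times with $u=0$. The total loss is the sum of the nonnegative losses of the episodes.

Fix one of the random episodes and condition on the lengths of its predecessors. The first $\delta$ estimates in this episode use data only up to its point $2\delta$. They are therefore the same for both possible lengths. There are two cases.

1. At least $\delta/2$ of these estimates exceed $as$. If the episode is long, Lemma 3(ii) gives a loss of at least $a^2\delta Rs^2/4=a^2\mu s^4/96$.

2. At least $\delta/2\ge2/\mu$ of them are at most $as$. By Lemma 3(i), the episode then costs at least $a^2\mu s^2/4$. If the episode is short, the undisturbed trajectory costs at most $a^2R(2\delta+1)\le a^2\mu s^2/8$. The loss is thus at least $a^2\mu s^2/8$.

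In either case, the expected loss of the episode is at least $a^2\mu s^4/192$. Since $D$ is an absolute multiple of $\delta$, the claim follows. ∎

**Corollary 1 (Polynomial rates).** Let $b(r)=(1+r)^{-\alpha}$ with $\alpha>0$. As $\delta\to\infty$,
$$\mathcal R_{\rm lip}(\delta)\asymp\frac{b(\delta)^2}{\delta},\qquad\mathcal R_{\rm sm}(\delta)\asymp\frac{b(\delta)^3}{\delta}+\frac{b(\delta)^2}{\delta^2},\qquad\mathcal R_{\rm cvx}(\delta)\asymp\frac{b(\delta)^2}{\delta^2}.$$
In each class, the worst-case averaged loss of the approximate estimator is of order $b(\delta)^2$. All these orders are attained by scalar least-squares problems.

*Proof.* The upper bounds follow from Theorem 1 with $k=\lceil\delta/2\rceil$ and from Remark 1. We have $a\asymp b(\delta)$, so Theorem 4 with $\mu=1/4$ gives the first lower bound.

Theorem 3(a) gives the lower bound $b(\delta)^2/\delta^2$ in both the convex and the smooth class, by Step 5 of its proof. This term dominates $b(\delta)^3/\delta$ if $\alpha\ge1$. If $\alpha<1$, Theorem 4 with $\mu=a$ supplies the cubic term. Finally, Theorem 3(b) gives the lower bound for the approximate estimator. ∎

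**Remark 3 (More smoothness does not help).** For $\mu=a$, the dynamics (7) are quadratic with uniformly bounded coefficients, and the output is linear. The order of $\mathcal R_{\rm sm}$ in Corollary 1 is therefore unchanged if the derivatives of all orders above four are required to vanish.

**Remark 4 (Disturbance estimates).** The turnpike property in [1] also involves the estimated disturbances. Their error at time $t$ is at most $|x^I_{t+1}-x^*_{t+1}|+L|x^I_t-x^*_t|$. Moreover, the optimal disturbances in all our examples are $O(b(0))$, which covers the last point of a window. For log-convex $b$, the examples thus satisfy [1, Ass. 2] with a rate that is a constant multiple of $b$, uniformly in $\delta$.

## VI. Conclusion

For additive, unconstrained disturbances with a quadratic penalty, we determined the best worst-case performance that a turnpike property can guarantee. The result covers every rate in the Lipschitz class, log-convex rates in the convex class, and polynomial rates in the smooth class with inactive constraints. For polynomial rates, keeping only the midpoint of each window is suboptimal by a factor between $\delta$ and $\delta^2$. Suitably joined solutions of decoupled problems attain the optimal order, and access to the entire past does not improve it.

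The lower bounds use systems and data sets chosen for the given delay, and they concern the cost $J_T$ rather than the error with respect to the true state. We leave open the case of active disturbance constraints, as well as the optimal loss for arbitrary rates in a fixed dimension.

## References

[1] J. D. Schiller, L. Grüne, and M. A. Müller, "Optimal state estimation: Turnpike analysis and performance results," in *Proc. Eur. Control Conf.*, 2025. arXiv:2409.14873.

[2] J. D. Schiller, L. Grüne, and M. A. Müller, "Performance guarantees for optimization-based state estimation using turnpike properties," arXiv:2501.18385, 2025.

[3] S. Na, S. Shin, M. Anitescu, and V. M. Zavala, "On the convergence of overlapping Schwarz decomposition for nonlinear optimal control," arXiv:2005.06674, 2020.

[4] Y. Lin, Y. Hu, G. Qu, T. Li, and A. Wierman, "Bounded-regret MPC via perturbation analysis: Prediction error, constraints, and nonlinearity," arXiv:2210.12312, 2022.

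[5] M. Lin, Z. Liu, A. Wierman, and L. L. H. Andrew, "Online algorithms for geographical load balancing," in *Proc. Int. Green Comput. Conf.*, 2012.

[6] Y. Lin, G. Goel, and A. Wierman, "Online optimization with predictions and non-convex losses," arXiv:1911.03827, 2019.

[7] Y. Li, G. Qu, and N. Li, "Online optimization with predictions and switching costs: Fast algorithms and the fundamental limit," arXiv:1801.07780, 2018.

[8] Y. Li, X. Chen, and N. Li, "Online optimal control with linear dynamics and predictions: Algorithms and regret analysis," arXiv:1906.11378, 2019.

[9] G. Goel and B. Hassibi, "Regret-optimal estimation and control," arXiv:2106.12097, 2021.

[10] V. Bangert, "Mather sets for twist maps and geodesics on tori," *Dynamics Reported*, vol. 1, pp. 1–56, 1988.

[11] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators, with Application to Quantum Mechanics and Global Geometry*. Berlin, Germany: Springer, 1987.

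[12] A. R. Karlin, M. S. Manasse, L. Rudolph, and D. D. Sleator, "Competitive snoopy caching," *Algorithmica*, vol. 3, pp. 79–119, 1988.
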